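# How Many Arms Is a Subspace Worth? Minimax Regret of Two-Tier Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-tier linear bandit of Chawla, Sankararaman and Shakkottai, in which an agent picks one of $K$ known $m$-dimensional subspaces and then an action inside it. We take the actions to be the unit balls of the subspaces, and we do not require the unknown parameter to lie in any subspace. For every linearly independent family of subspaces and every horizon $T$, we determine the minimax regret up to universal constants. For $T\ge Km^{5/2}$ it is $\Theta(m\sqrt T+m^{3/4}\sqrt{KT})$. Thus a subspace counts as $m^{3/2}$ arms in the first tier, although it has $m$ parameters and is as costly to solve as $m^2$ arms. We extend the upper bound to overlapping subspaces. We also show that $N$ agents who gossip only subspace indices divide the first-tier regret by $\sqrt N$, up to an additive network term, and that unlimited communication cannot improve this factor.

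## 1 Introduction

A bandit with $A$ arms has minimax regret of order $\sqrt{AT}$. A linear bandit on an $m$-dimensional ball has minimax regret of order $m\sqrt T$, so it is as hard as a bandit with $m^2$ arms. Chawla, Sankararaman and Shakkottai [1] stack these two problems. In their two-tier bandit, each of $K$ subspaces is an arm, and each arm is itself a linear bandit. They point out that a subspace differs from an ordinary arm because its reward is not observed and has to be inferred from an estimate of the parameter.

We ask what this inference costs. *Must an agent solve a subspace in order to learn what it is worth? If not, how many ordinary arms does a subspace count for?* The natural guesses are $m$ and $m^2$. The answer is $m^{3/2}$.

**Model Overview:** At each time, an agent chooses a subspace, plays a vector $a$ in its unit ball, and receives $\langle a,\theta^*\rangle$ plus noise. The value of a subspace is the length of the projection of $\theta^*$ onto it. In [1], one subspace is promised to contain $\theta^*$. We drop the promise, so that the first tier is a bandit with arbitrary unknown values.

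**Motivating Example:** In the news application of [1], a subspace describes a type of reader. A new reader may be a mixture of several types, while each article is still tailored within a single type. The system would like to discard unsuitable types without first learning how to tailor articles for each of them.

Our **main contributions** are the following.

**1. The minimax regret at every horizon:** Theorem 1 gives upper and lower bounds that match up to universal constants for every linearly independent family. The first-tier cost grows as $(Km)^{1/3}T^{2/3}$ for $Km\le T\le Km^{5/2}$, and as $m^{3/4}\sqrt{KT}$ afterwards.

**2. Overlapping subspaces:** For any family in $\mathbb R^d$ with $\log K\le m$, Theorem 2 gives regret $O(m\sqrt T+(m\log K)^{1/4}\sqrt{dT})$. In the worst case over families, this is optimal up to the factor $(\log K)^{1/4}$.

**3. The number of agents needed to match an oracle:** With index-only gossip, about $K/\sqrt m$ agents achieve the regret rate of an agent who is told the best subspace, provided $m\ge\log^6K$. This many agents are necessary under any communication scheme (Theorem 3 and Corollary 4).

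**Related Work:** Keeping one confidence ellipsoid [2] per subspace, as in disjoint LinUCB [3], gives regret $\tilde O(m\sqrt{KT})$. The guarantees for combining base algorithms [4, 5] are no smaller. For overlapping subspaces, the finite-action bound of [6] applied to a net gives $\tilde O(\sqrt{d(m+\log K)T})$. These are the best previous bounds we know, and we improve them by a factor of up to $m^{1/4}$. The case of a single ball is settled in [7, 8].

The closest work concerns pure exploration. Kong, Valiant and Brunskill [9] showed that an optimal value can be easier to estimate than an optimal policy. Maiti, Xu and Jamieson [10] estimate the value of a ball to accuracy $\varepsilon$ from $O(m/\varepsilon^2)$ samples. They use this to find an $\varepsilon$-optimal action in a union of balls with about $(Km+m^2)/\varepsilon^2$ samples. The paper [11] gives a two-stage estimator with the same rate. It also shows that deterministic fixed designs need $m^{3/2}/\varepsilon^2$ samples, a barrier that adaptivity removes. These results count samples. Our exponent $3/2$ concerns regret and holds against all adaptive algorithms.

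We borrow several tools. Debiasing a quadratic functional by sample splitting is classical [12]. The use of curvature and the adaptation to an unknown norm follow [7, 8]. Our coarse confidence bonuses are in the spirit of MOSS [13]. Sticky sets and index recommendations come from [1, 14].

## 2 Problem Setup

The matrices $U_1,\dots,U_K\in\mathbb R^{d\times m}$, with $K\ge2$, are known and have orthonormal columns. The family is *linearly independent* if $[U_1\cdots U_K]$ has rank $Km$. This holds almost surely for the random families simulated in [1].

At time $t$, an agent chooses $k\in[K]$ and plays $a_t=U_kx$ with $\|x\|\le1$. Let $\mathcal A$ be the set of all such actions. The reward is $r_t=\langle a_t,\theta^*\rangle+\eta_t$, where $\eta_t$ is centered and $1$-sub-Gaussian given the action and the entire past. Write
$$\theta_k=U_k^\top\theta^*,\qquad v_k=\|\theta_k\|,\qquad v=\max_kv_k .$$
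Our only assumption on $\theta^*$ is that $v\le1$.

**Collaboration among Agents:** In Section 5, $N$ agents face the same instance. When agent $i$ communicates, it draws a contact from the row $G(i,\cdot)$ of an irreducible gossip matrix, independently of the past, and receives one subspace index.

In the associated rumor process, every agent draws one contact per round and learns the rumor if that contact knows it. Let $D\ge1$ be an integer such that, for any source and any target, the rumor arrives within $D$ rounds with probability at least $1/2$. On the complete graph one can take $D=O(\log 2N)$; see [1, Section 4.1].

**Performance Metric:** The regret is $R_T=\sum_{t\le T}(v-\langle a_t,\theta^*\rangle)$, written $R_T^{(i)}$ for agent $i$. The minimax regret $R_T^*$ of a family is the infimum, over single-agent algorithms, of the supremum of $\mathbb E R_T$ over parameters and noise laws. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

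## 3 SubVal Algorithm

**Key Ideas and Intuition:** Let $y$ and $y'$ be two separate estimates of $\theta_k$. Then
$$\|\theta_k\|^2=\langle y+y',\theta_k\rangle-\langle y,y'\rangle+\langle y-\theta_k,\,y'-\theta_k\rangle .\tag{1}$$
The first term can be measured by playing along $y+y'$, which is cheap because that direction is already fairly good. The second term is known. The third is smaller than $\|y-\theta_k\|^2$ by a factor $\sqrt m$, because the two errors are nearly orthogonal. So an agent can know the value of a subspace $\sqrt m$ times more accurately than it can attain that value.

### 3.1 Description

Write $\hat x=x/\|x\|$, with $\hat0=e_1$. A *pilot of depth $n$* in subspace $k$ plays each column of $U_k$ exactly $n$ times and returns the vector of average rewards. Accuracies $\epsilon$ lie in $\{1,\frac12,\frac14,\dots\}$.

**Valuing a Subspace:** There are two routines.

- **Appraise**$(k,\epsilon)$ estimates $v_k^2$. Take two pilots $y,y'$ of depth $\lceil\sqrt m/\epsilon\rceil$ and set $s=y+y'$. Play $U_k\hat s$ for $1+\lfloor\|s\|^2/\epsilon^2\rfloor$ rounds, with average reward $\bar r$. Return $\|s\|\bar r-\langle y,y'\rangle$.
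- **Screen**$(k,\epsilon)$ estimates $v_k$ and is used only for short horizons. Take one pilot $y$ of depth $n=\epsilon^{-2}$. Play $U_k\hat y$ for $mn$ rounds, with average reward $\bar r$. Return $\sqrt{(\|y\|\bar r)_+}$.

**Comparing Subspaces:** The routine **Select**$(S,\epsilon)$ takes a set $S\subseteq[K]$ and uses either valuation routine. Let $\epsilon=2^{-h}$ and $H=\lceil\log_4|S|\rceil$. Level $\ell\in\{-h,\dots,H\}$ has accuracy $\epsilon_\ell=2^{-\ell}\epsilon$ and bonus
$$b_\ell=4^{-\ell}\epsilon\quad(\ell\le0),\qquad b_\ell=(2-2^{-\ell/2})\epsilon\quad(\ell\ge0).$$

1. Value every $k\in S$ at level $-h$.
2. The *score* of a subspace is its latest estimate plus the bonus of its current level. The *leader* has the largest score, with ties going to the smallest index.
3. If the leader is at level $H$, return it and its latest estimate. Otherwise value it afresh at its next level and go to step 2.

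**Adapting to the Unknown Scale:** The procedure **Halve**$(Q,n)$ wraps a routine that returns a candidate (a subspace or an action) and an estimate $Z$. It calls the routine with $\epsilon=1,\frac12,\dots$ and returns the first candidate with $Z\ge\epsilon^2n/Q$. If $n$ rounds elapse first, it aborts and returns the subspace or action used in a uniformly random one of those rounds. We use it in two ways.

- **Search**$(S,n)$ is Halve$(|S|m^{3/2},n)$ applied to Select$(S,\cdot)$ with Appraise.
- **Solve**$(k,n)$ is Halve$(m^2,n)$ applied to the following routine: obtain $Z$ from Appraise$(k,\epsilon)$, take a pilot $y$ of depth $m/\epsilon$, and propose $U_k\hat y$. The returned action is played for the rest of the $n$ rounds.

**A Single Agent:** If $T\ge Km^{5/2}$, obtain $\hat k$ from Search$([K],T)$. If $Km\le T<Km^{5/2}$, obtain it from Select$([K],\epsilon)$ with Screen, where $\epsilon$ is within a factor 2 of $(Km/T)^{1/3}$. Then run Solve$(\hat k,T)$ until time $T$. If $T<Km$, play arbitrarily.

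**Remark:** The bonus increases beyond level 0. A subspace that leads at a deep level is then unlikely to lose the lead, so few subspaces reach the expensive levels. This is how we avoid a factor $\log K$.

## 4 Main Result

Define
$$\Psi(K,m,T)=\min\Big\{T,\ \underbrace{m\sqrt T}_{\text{second tier}}+\underbrace{\min\big\{(Km)^{1/3}T^{2/3},\ m^{3/4}\sqrt{KT}\big\}}_{\text{first tier}}\Big\}.$$

**Theorem 1.** *Let $K\ge2$ and $m,T\ge1$.*

*(a) For every family of subspaces, SubVal satisfies $\mathbb ER_T\le C\,\Psi(K,m,T)$.*

*(b) For every linearly independent family, $R_T^*\ge c\,\Psi(K,m,T)$, already with standard Gaussian noise.*

**Remarks:**

1. **Valuing versus solving.** The two first-tier expressions cross at $T=Km^{5/2}$. Beyond that time, the regret is of order $\sqrt{(m^2+Km^{3/2})T}$. In particular, up to $\sqrt m$ unrelated linear bandits are no harder than one.

2. **Regret versus sample complexity.** The sample complexity in [10] suggests regret $\sqrt{(m^2+Km)T}$. For $K\ge m$, this guess is too small by a factor $m^{1/4}$, even as $T\to\infty$.

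3. **Scope.** The upper bounds also hold under the promise of [1], whereas the hard instances for the first tier violate it. We use the full unit ball of each subspace, while [1] allows any action sets containing the basis vectors.

### 4.1 Impact of Overlap on Regret

When $d<Km$, a play in one subspace is informative about the others. The cost $Km^{3/2}$ then drops to about $d\sqrt m$.

**Theorem 2.** *For every family of $K$ subspaces of dimension $m$ in $\mathbb R^d$,*
$$R_T^*\le C\,m\sqrt T+C\sqrt{dT\big(\sqrt{m\log K}+\log K\big)} .$$
*If $2m\le d\le Km$ and $T\ge dm^{3/2}$, some family of at most $K$ such subspaces has $R_T^*\ge c\,(m\sqrt T+m^{1/4}\sqrt{dT})$.*

### 4.2 Proof Sketch

By (1), estimating the value of a competitive subspace to accuracy $\Delta$ costs regret of order $m^{3/2}/\Delta$. Select pays this about $K$ times. Balancing $Km^{3/2}/\Delta$ against $T\Delta$ gives the upper bound (Appendix A).

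For the lower bound (Appendix B), give each subspace a random parameter of length about $\rho$, and make one of them longer by about $\Delta$. No adaptive strategy notices the difference in fewer than $cm/\Delta^2$ plays of that subspace. If $\rho\le c\sqrt m\,\Delta$, so few plays also fail to reveal the direction of the parameter, and each of them loses about $\rho$. Taking the largest such $\rho$ gives a cost of order $m^{3/2}/\Delta$ per subspace. The constraint $\rho\le1$ produces the $T^{2/3}$ regime.

## 5 Benefit of Collaboration

Cover $[K]$ by sticky sets $\widehat S^{(1)},\dots,\widehat S^{(N)}$ of size at most $\lceil K/N\rceil$. Each agent keeps an *incumbent* subspace and a *fallback* action, both initially arbitrary. Phase $j\ge1$ consists of three blocks of $n_j=D2^j$ rounds each.

1. Run Search with horizon $n_j$ on the sticky set together with the incumbent. The output becomes the incumbent.
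2. Split the block into $D$ slots of length $2^j$. At the start of each slot, pull the incumbent of a contact. Run Search with horizon $2^j$ on the two incumbents, and adopt the output.
3. Run Solve with horizon $n_j$ on the incumbent. The action played in a uniformly random round of this block becomes the fallback.

Whenever a Search finishes early, the agent plays its fallback for the unused rounds. The protocol does not need to know $T$.

**Theorem 3.** *For every family and every $T$, each agent pulls at most $D\log_2T$ indices by time $T$, and*
$$\mathbb ER_T^{(i)}\le C\Big(m\sqrt T+m^{3/4}\sqrt{(K/N+D^3)\,T}\Big).$$
*Conversely, suppose the family is linearly independent and $NT\ge Km^{5/2}$. Then every protocol, even with unlimited communication, has an instance and an agent with $\mathbb ER_T^{(i)}\ge c\,m^{3/4}\sqrt{KT/N}$.*

For comparison, the exploration term in [1] is $O((K/N)m\sqrt T)$, with additive terms that depend on a gap between the subspaces.

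**Corollary 4.** *If $m\ge\log^6K$, then $N=\lceil K/\sqrt m\rceil$ agents on the complete graph each have regret $O(m\sqrt T)$. For a linearly independent family and $T\ge Km^{5/2}$, a guarantee of per-agent regret $\kappa m\sqrt T$ requires $N\ge cK/(\kappa^2\sqrt m)$.*

*Proof.* For the first claim, $K/N+D^3\le C\sqrt m$. The second claim rearranges the lower bound of Theorem 3. ∎

## 6 Conclusions and Open Problems

In a two-tier bandit over Euclidean balls, a subspace counts as $m^{3/2}$ arms, and this cost can be shared among agents who exchange only indices. We have not determined the exact dependence on $\log K$ for overlapping families, or whether the network term $D^3$ can be reduced. It is also open which other second-tier action sets are cheaper to value than to solve.

## Appendix A: Proof of Theorem 1(a)

### A.1 Definitions and Notations

Let $g_k=v^2-v_k^2$ and $|X|_p=(\mathbb E|X|^p)^{1/p}$. Each play has regret in $[0,2v]$. Every guarantee for a routine holds conditionally on the history before it is called. For a routine confined to a set $S$, the guarantees hold with $v$ replaced everywhere by $v_S=\max_{k\in S}v_k$, including in the definition of regret.

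A weighted sum $\sum_t w_t\eta_t$, with weights fixed before the first of these plays, is $\|w\|$-sub-Gaussian. Its $|\cdot|_p$ norm is therefore at most $C\sqrt p\,\|w\|$.

In particular, let $\xi=y-\theta_k$ be the error of a pilot of depth $n$. Then $\langle x,\xi\rangle$ is $\|x\|/\sqrt n$-sub-Gaussian for every $x$ fixed before the pilot, and so $\mathbb E\|\xi\|^2\le m/n$. For two successive pilots and $p\ge2$,
$$\big|\,\|\xi\|\,\big|_p\le C\sqrt{(m+p)/n},\qquad |\langle\xi,\xi'\rangle|_p\le C\sqrt{p(m+p)}\,/n .\tag{2}$$
The first bound follows from a union bound over a $\frac12$-net of the sphere with at most $5^m$ points. The second follows from the first by conditioning on the first pilot.

### A.2 Intermediate Results

**Lemma 5.** *Let $x\in\mathbb R^m$, $e=\|x-\theta_k\|$ and $w=v-\langle\hat x,\theta_k\rangle$. Then*
$$vw\le4(g_k+e^2),\qquad \|x\|^2w\le12v(g_k+e^2).$$

*Proof.* Expanding the square gives $2vw=g_k+\|v\hat x-\theta_k\|^2$. Also
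$$\|v\hat x-\theta_k\|\le\big|v-\|x\|\big|+e\le(v-v_k)+2e,$$
and $(v-v_k)^2\le g_k$. This proves the first inequality. The second follows from the first, since $\|x\|^2\le2v^2+2e^2$ and $w\le2v$. ∎

**Lemma 6.** *(i) Appraise$(k,\epsilon)$ returns $Z$ with $|Z-v_k^2|_{12}\le C\epsilon$. Its expected regret is at most $Cv\,(m^{3/2}/\epsilon+g_k/\epsilon^2)$.*

*(ii) Screen$(k,\epsilon)$ returns $Z$ with $|Z-v_k|_{12}\le C\epsilon$. Its regret is at most $4m/\epsilon^2$.*

Part (ii) is a moment version of the rate in [10, 11].

*Proof.* Let $\bar\eta$ be the average noise in the final stage of the routine.

(i) By (1), $Z-v_k^2=\|s\|\bar\eta-\langle\xi,\xi'\rangle$. The first term is $\epsilon$-sub-Gaussian given the pilots. By (2), the second has $|\cdot|_{12}$ norm at most $C\epsilon$.

The pilots incur regret at most $8vm^{3/2}/\epsilon$. By Lemma 5 with $x=s/2$, the final stage incurs at most
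$$2v+48v\big(g_k+\|s/2-\theta_k\|^2\big)/\epsilon^2 .$$
Finally, $\mathbb E\|s/2-\theta_k\|^2\le\sqrt m\,\epsilon$.

(ii) We have $\|y\|\bar r-v_k^2=\langle\xi,\theta_k\rangle+\|y\|\bar\eta$. Hence $|Z^2-v_k^2|\le v_kX_1+X_2$, where
$$X_1=|\langle\xi,\hat\theta_k\rangle|+|\bar\eta|,\qquad X_2=\|\xi\|\,|\bar\eta| .$$
Since $Z+v_k\ge\max\{v_k,|Z-v_k|\}$, it follows that $|Z-v_k|\le2X_1+\sqrt{2X_2}$. Now $|X_1|_{12}\le C\epsilon$, and Cauchy–Schwarz gives $|X_2|_6\le C\sqrt{m/n}/\sqrt{mn}=C\epsilon^2$. The routine lasts $2m/\epsilon^2$ rounds, which gives the regret bound. ∎

**Proposition 1.** *Let $u_k\in[0,1]$ for $k\in S$, and put $u=\max_Su_k$ and $\Gamma_k=u-u_k$. Suppose that valuing $k$ at accuracy $\epsilon'$ returns $Z$ with $|Z-u_k|_{12}\le C\epsilon'$, at expected cost at most $A/\epsilon'+(B+\Gamma_k)/\epsilon'^2$. Then Select$(S,\epsilon)$ returns $(\hat k,Z)$ with*
$$\mathbb E\Gamma_{\hat k}+\mathbb E|Z-u|\le C\epsilon,$$
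*at expected cost at most $C|S|\big((A+1)/\epsilon+B/\epsilon^2\big)$.*

*Proof.* Let $e_{k,\ell}$ be the error of the level-$\ell$ estimate of $k$, and set it to zero if that estimate is never made. Then $|e_{k,\ell}|_{12}\le C\epsilon_\ell$. Define
$$W_k=\sum_\ell(|e_{k,\ell}|-b_\ell)_+ .$$
For $\ell\le0$, the summand is at most $|e_{k,\ell}|^3/b_\ell^2$, whose $|\cdot|_2$ norm is at most $C2^{\ell}\epsilon$. For $\ell>0$, its norm is at most $C2^{-\ell}\epsilon$. Thus $|W_k|_2\le C\epsilon$.

Let $k^*$ maximize $u_k$. Its score never falls below $u-W_{k^*}$. Let $\mathcal L_{k,\ell}$ be the event that $k$ leads while at level $\ell$, and put $Y_k=W_k+W_{k^*}$. Then
$$\Gamma_k\le2b_\ell+Y_k\quad\text{on }\mathcal L_{k,\ell}.\tag{3}$$

*Accuracy.* Put $M=\max_k|e_{k,H}|$, so that $\mathbb EM\le C\sqrt{|S|}\,\epsilon_H\le C\epsilon$. Comparing the final scores gives $\Gamma_{\hat k}\le2\epsilon+W_{k^*}+M$. Also $|Z-u|\le\Gamma_{\hat k}+M$. This proves the first claim.

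*Cost.* The initial valuations have expected cost at most $|S|(A+B+1)$. Each later valuation is decided on before its samples are drawn, so the remaining expected cost is at most
$$\sum_{\ell<H}\sum_k\mathbb E\Big[\mathbf 1_{\mathcal L_{k,\ell}}\Big(\frac{2A}{\epsilon_\ell}+\frac{4(B+\Gamma_k)}{\epsilon_\ell^2}\Big)\Big].$$

First consider the levels $\ell\le0$. The terms in $A$ and $B$ sum geometrically to at most $C|S|(A/\epsilon+B/\epsilon^2)$. By (3), on $\mathcal L_{k,\ell}$ either $\Gamma_k\le4b_\ell=4\epsilon_\ell^2/\epsilon$ or $\Gamma_k\le2Y_k$. For fixed $k$, the terms $\Gamma_k/\epsilon_\ell^2$ of the first kind lie in a geometric progression and are at most $4/\epsilon$, so they sum to at most $C/\epsilon$. Those of the second kind have expected sum at most $2\,\mathbb EY_k\sum_{\ell\le0}\epsilon_\ell^{-2}\le C/\epsilon$.

Now let $1\le\ell<H$. Let $F_{k,\ell}$ be the event that the score of $k$ decreases in passing from some level $l\ge\ell$ to level $l+1$. Such a decrease requires
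$$|e_{k,l}|+|e_{k,l+1}|>b_{l+1}-b_l\ge c\,2^{-l/2}\epsilon .$$
Markov's inequality for twelfth moments and a union bound give $\mathbb P(F_{k,\ell})\le C\,64^{-\ell}$. A leader whose score does not decrease remains the leader, so $\mathcal L_{k,\ell}\subseteq F_{k,\ell}\cup\{\hat k=k\}$. By (3) and Cauchy–Schwarz,
$$\sum_k\mathbb P(\mathcal L_{k,\ell})\le1+C|S|64^{-\ell},\qquad \sum_k\mathbb E[\Gamma_k\mathbf 1_{\mathcal L_{k,\ell}}]\le C\epsilon\,(1+|S|8^{-\ell}).$$
Level $\ell$ therefore contributes at most $C4^\ell(1+|S|8^{-\ell})\big((A+1)/\epsilon+B/\epsilon^2\big)$. Summing over $\ell$ and using $4^H\le4|S|$ completes the proof. ∎

The *loss* of a subspace $k$ is $v-v_k$, and the loss of an action is its instantaneous regret.

**Proposition 2.** *Suppose that a routine called with accuracy $\epsilon$ returns a candidate of loss $\lambda$ and an estimate $Z$, where for a universal constant $C_1\ge1$,*
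$$\mathbb E[v\lambda]\le C_1\epsilon,\qquad\mathbb E|Z-v^2|\le C_1\epsilon,\qquad\mathbb E[\text{regret}]\le C_1vQ/\epsilon.\tag{4}$$
*Then Halve$(Q,n)$ has expected regret at most $C\sqrt{Qn}$, and its output has expected loss at most $C\sqrt{Q/n}$.*

*Proof.* Put $\delta=\sqrt{Q/n}$. If $v\le8C_1\delta$, both claims are trivial. Otherwise let $\epsilon_*=v\delta\le1$. The stopping threshold at accuracy $\epsilon$ is $v^2(\epsilon/\epsilon_*)^2$. We first analyze the run without the time limit.

When $\epsilon\le\epsilon_*/2$, failing to stop requires $|Z-v^2|\ge\frac34v^2$. This has conditional probability at most $C_1\delta/v\le1/8$. The regret bound in (4) only doubles from one call to the next. Hence the run stops almost surely, and its expected regret is at most $CvQ/\epsilon_*=Cn\delta$.

Calls with $\epsilon<2\epsilon_*$ contribute at most $\sum C_1\epsilon/v\le4C_1\delta$ to the expected loss. When $\epsilon\ge2\epsilon_*$, stopping requires $|Z-v^2|\ge\frac34\epsilon^2/\delta^2$, which has probability at most $2C_1\delta^2/\epsilon$. Since $\lambda\le2v$, these calls contribute at most $\sum4C_1v\delta^2/\epsilon\le4C_1\delta$.

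The time limit can only reduce regret. If the run is aborted, the conditional expected loss of its output is at most its regret divided by $n$. This adds at most $C\delta$ to the expected loss. ∎

### A.3 Proof of Theorem 1(a)

If $v=0$ there is nothing to prove. Otherwise apply Proposition 1 to Appraise, with $u_k=v_k^2$, $A=m^{3/2}$, $B=0$, and cost equal to regret divided by $Cv$. Since $v(v-v_k)\le g_k$, Select satisfies (4) with $Q=|S|m^{3/2}$. By Lemmas 5 and 6, the routine inside Solve satisfies (4) for $S=\{k\}$ with $Q=m^2$. Proposition 2 gives two guarantees.

- **(G1)** Search$(S,n)$ has expected regret at most $C\sqrt{|S|m^{3/2}n}$ relative to $v_S$. Its output satisfies $\mathbb E[v_S-v_{\hat k}]\le C\sqrt{|S|m^{3/2}/n}$.
- **(G2)** Solve$(k,n)$ has expected regret at most $Cm\sqrt n$ relative to $v_k$.

For $T\ge Km^{5/2}$, these give $\mathbb ER_T\le C(m^{3/4}\sqrt{KT}+m\sqrt T)$.

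For $Km\le T<Km^{5/2}$, apply Proposition 1 to Screen, with $u_k=v_k$, $A=0$ and $B=4m$. Together with (G2), this gives
$$\mathbb ER_T\le C\big(Km/\epsilon^2+T\epsilon+m\sqrt T\big)\le C\big((Km)^{1/3}T^{2/3}+m\sqrt T\big).$$
Finally, $R_T\le2T$ always, and $\Psi=T$ when $T<Km$. ∎

## Appendix B: Proof of Theorem 1(b)

Linear independence lets us choose $\theta_1,\dots,\theta_K$ freely. The noise is standard Gaussian.

### B.1 Intermediate Results

**Lemma 7.** *A deterministic adaptive rule chooses $x_1,\dots,x_n$ in the unit ball of $\mathbb R^m$ and observes $r_i=\langle x_i,\theta\rangle+\eta_i$. Let $\mathbb Q_\lambda$ be the law of the observations when $\theta\sim N(0,\lambda\sigma^2I)$. Then for $\gamma>0$,*
$$\mathrm{KL}(\mathbb Q_1\|\mathbb Q_{1+\gamma})\le\gamma^2n\sigma^2/2 .$$
*Moreover, when $\lambda=1$, we have $\mathbb E\langle x_i,\theta\rangle^2\le\sigma^2(1+n\sigma^2)$ for every $i$.*

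*Proof.* Put $V=\sigma^2\sum_ix_ix_i^\top$ and $z=\sigma\sum_ir_ix_i$. Integrating out $\theta$ shows that the density of $\mathbb Q_\lambda$ with respect to pure noise is
$$\det(I+\lambda V)^{-1/2}\exp\Big(\tfrac\lambda2z^\top(I+\lambda V)^{-1}z\Big).$$
When $\lambda=1$, the posterior of $\theta/\sigma$ is $N(\mu,I-M)$, where $\mu=(I+V)^{-1}z$ and $M=V(I+V)^{-1}$. Computing $\mathbb E\|\theta/\sigma\|^2=m$ from the posterior gives
$$\mathbb E\|\mu\|^2=\mathbb E\operatorname{tr}M\le n\sigma^2.\tag{5}$$
Therefore
$$\begin{aligned}\mathrm{KL}(\mathbb Q_1\|\mathbb Q_{1+\gamma})&=\tfrac12\mathbb E\Big[\log\det(I+\gamma M)-\gamma z^\top(I+V)^{-1}(I+(1+\gamma)V)^{-1}z\Big]\\&\le\tfrac\gamma2\,\mathbb E\operatorname{tr}M-\tfrac{\gamma}{2(1+\gamma)}\,\mathbb E\|\mu\|^2\le\tfrac{\gamma^2}2n\sigma^2 .\end{aligned}$$
For the last claim, condition on the first $i-1$ observations. The posterior covariance of $\theta/\sigma$ is at most $I$, and its posterior mean satisfies the bound in (5). ∎

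**Proposition 3.** *Let $m\ge2500$, $T\ge2$ and $0<\Delta\le\frac12$. Then*
$$R_T^*\ge c\min\{Km/\Delta^2,\ Km^{3/2}/\Delta,\ T\Delta\}.$$

*Proof.* Set
$$\rho=\min\Big\{\frac12,\frac{\sqrt m\,\Delta}{50}\Big\},\quad\gamma=\frac\Delta\rho,\quad\sigma^2=\frac{\rho^2}m,\quad n=\Big\lfloor\min\Big\{\frac m{100\Delta^2},\frac T2\Big\}\Big\rfloor .$$
Then $50/\sqrt m\le\gamma\le1$, $n\ge1$ and $\gamma^2n\sigma^2\le1/100$.

*The priors.* For $\lambda\in\{1,1+\gamma\}$, let $\pi_\lambda$ be $N(0,\lambda\sigma^2I)$ conditioned on $\big|\|\theta\|^2/\rho^2-\lambda\big|\le\gamma/4$. By Chebyshev's inequality, the conditioning removes mass at most $32\lambda^2/(m\gamma^2)$. This is at most $0.013$ for $\lambda=1$ and at most $0.052$ for $\lambda=1+\gamma$.

Under $\mathbb P_0$, draw all $\theta_j$ independently from $\pi_1$. Under $\mathbb P_k$, draw $\theta_k$ from $\pi_{1+\gamma}$ instead. In every case $0.86\rho\le v\le1$. Under $\mathbb P_k$, each play outside subspace $k$ has regret at least
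$$\rho\big(\sqrt{1+3\gamma/4}-\sqrt{1+\gamma/4}\big)\ge\Delta/6 .$$

*The first $n$ plays do not reveal the value.* Fix an algorithm, and let $T_k$ be its number of plays in subspace $k$. Give each subspace its own noise sequence. Condition on the algorithm's random seed and on the parameters and noise of all subspaces other than $k$.

The first $n$ plays $U_kx_1,\dots,U_kx_n$ in subspace $k$, padded with zero actions if necessary, then follow a deterministic adaptive rule. Their rewards determine the event $\{T_k>n\}$. Lemma 7 and Pinsker's inequality bound the total variation distance under the two unconditioned priors by $0.05$. Adding the removed masses gives
$$\mathbb P_k(T_k>n)\le\mathbb P_0(T_k>n)+1/8.\tag{6}$$

*The first $n$ plays are costly.* Under the unconditioned prior with $\lambda=1$, Lemma 7 and Jensen's inequality bound the second moment of $\frac1n\sum_i\langle x_i,\theta_k\rangle$ by
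$$\frac{\rho^2}m\Big(1+\frac1{100\gamma^2}\Big)\le\frac{\rho^2}{2400}.$$
So under $\mathbb P_0$, this average exceeds $\rho/2$ with probability at most $1/600+0.013\le1/16$. If it does not exceed $\rho/2$ and $T_k>n$, the plays in subspace $k$ incur regret at least $n\rho/3$.

*Conclusion.* If $\mathbb P_0(T_k>n)\ge1/2$ for every $k$, then $\mathbb E_0R_T\ge Kn\rho/7$. Otherwise, (6) gives some $k$ with $\mathbb P_k(T_k\le n)\ge3/8$. Since $n\le T/2$, this gives $\mathbb E_kR_T\ge T\Delta/32$. Hence
$$R_T^*\ge c\min\{Kn\rho,T\Delta\}\ge c\min\{Km\rho/\Delta^2,T\Delta\},$$
where the last step uses $\rho\ge\Delta$. Substituting the value of $\rho$ proves the claim. ∎

### B.2 Proof of Theorem 1(b)

We use two published bounds for unit Gaussian noise.

- On the unit ball of $\mathbb R^m$ with $m\ge3$, every algorithm has expected regret at least $\min\{(m-2)\sqrt T/16,\ T/4\}$ for some unit parameter [8, Section 2].
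- With $A\ge2$ arms and $T\ge A-1$, every algorithm has expected regret at least $\sqrt{(A-1)T}/27$ for some means in $[0,1]$ [6, Theorem 15.2].

Suppose $m\ge2500$. Setting $\theta_k=0$ for $k\ge2$ makes every play outside subspace 1 equivalent to the zero action. The first bound then gives $R_T^*\ge c\min\{T,m\sqrt T\}$, which also settles $T=1$. For $T\ge2$, apply Proposition 3 with
$$\Delta=\min\big\{\tfrac12,\ (Km/T)^{1/3},\ (Km^{3/2}/T)^{1/2}\big\}$$
to get $R_T^*\ge cT\Delta$. The larger of these two lower bounds is at least $c\Psi$.

Suppose $m<2500$, so that $\Psi\le C\min\{T,\sqrt{KT}\}$. Let $A=\min\{K,T+1\}$. Take $\theta_k=\mu_ke_1$ with $\mu_k\in[0,1]$ for $k\le A$, and $\theta_k=0$ otherwise. Plays in the other subspaces are again equivalent to the zero action. A play $U_kx$ with $k\le A$ can be simulated by pulling a Gaussian arm of mean $\mu_k$, multiplying the reward by the first coordinate $x_1$, and adding independent $N(0,1-x_1^2)$ noise. The pull has no more regret than the play, so the second bound completes the proof. ∎

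## Appendix C: Proof of Theorem 2

The lower bound is Theorem 1(b) for $\lfloor d/m\rfloor$ orthogonal subspaces. For the upper bound, put $p=\max\{12,\log K\}$ and $Q=d(\sqrt{mp}+p)$. By Proposition 2 and (G2), it suffices to construct a routine that returns a subspace and satisfies (4).

We use a standard exchange argument from optimal design; see [15].

**Lemma 8.** *Every nonempty compact $X\subset\mathbb R^d$ contains points $a_1,\dots,a_{2d}$, possibly repeated, with the following property. There is a linear map $\phi:\operatorname{span}X\to\mathbb R^{2d}$ such that $a=\sum_i\phi_i(a)a_i$ and $\|\phi(a)\|\le1$ for all $a\in X$.*

*Proof.* Work in $\operatorname{span}X$, of dimension $r\le d$. Choose the points to maximize the determinant of $V=\sum_ia_ia_i^\top$, and put $\phi_i(a)=a_i^\top V^{-1}a$. Then $\tau:=\|\phi(a)\|^2=a^\top V^{-1}a$. Replacing $a_i$ by $a$ multiplies the determinant by
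$$(1+\tau)(1-a_i^\top V^{-1}a_i)+\phi_i(a)^2\le1 .$$
Summing over $i$ gives $(1+\tau)(2d-r)+\tau\le2d$. Hence $\tau\le r/(2d-r+1)\le1$. ∎

**Lemma 9.** *For nonempty $J\subseteq[K]$ and $\epsilon\le1$, an agent can compute estimates $(Z_k)_{k\in J}$ with*
$$\Big|\max_{k\in J}|Z_k-v_k^2|\Big|_{12}\le C\epsilon,$$
*at expected regret at most $CvQ\big(1/\epsilon+\max_Jg_k/\epsilon^2\big)$.*

*Proof.* Apply Lemma 8 to $\mathcal A$. Play each $a_i$ exactly $n=\lceil(\sqrt{mp}+p)/\epsilon\rceil$ times, with average reward $\bar r_i$. Define $y_k\in\mathbb R^m$ by $\langle y_k,x\rangle=\sum_i\phi_i(U_kx)\bar r_i$. Then $\xi_k=y_k-\theta_k$ has the same sub-Gaussian property as the error of a pilot of depth $n$, so (2) applies. Repeat these plays to obtain $y_k'$, and put $s_k=y_k+y_k'$.

Next apply Lemma 8 to $\{U_ks_k:k\in J\}$, obtaining indices $k_1,\dots,k_{2d}$ and a map $\psi$. Play $U_{k_i}\hat s_{k_i}$ for $1+\lfloor p\|s_{k_i}\|^2/\epsilon^2\rfloor$ rounds, with average reward $\tilde r_i$. Set
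$$Z_k=\sum_i\psi_i(U_ks_k)\,\|s_{k_i}\|\,\tilde r_i-\langle y_k,y_k'\rangle .$$
By (1), $Z_k-v_k^2$ equals $-\langle\xi_k,\xi_k'\rangle$ plus a term that is conditionally $\epsilon/\sqrt p$-sub-Gaussian. Thus $|Z_k-v_k^2|_p\le C\epsilon$ by (2). Taking the maximum over $k$ costs a factor $K^{1/p}\le e$.

The pilots incur regret at most $CvQ/\epsilon$. By Lemma 5, the remaining plays incur at most
$$4dv+\frac{Cvdp}{\epsilon^2}\max_{k\in J}\big(g_k+\|\xi_k\|^2+\|\xi'_k\|^2\big).$$
By (2), $\mathbb E\max_k\|\xi_k\|^2\le C(m+p)/n$, and likewise for $\xi_k'$. The claim follows because $p(m+p)\le(\sqrt{mp}+p)^2$ and $dp\le Q$. ∎

We now build the routine. Given $\epsilon$, let $\alpha_\ell=8^\ell\epsilon$ and $\beta_\ell=16^\ell\epsilon$, and let $h$ be the largest integer with $\alpha_h\le1$. Start from $J_h=[K]$. For $\ell=h,\dots,0$, apply Lemma 9 to $J_\ell$ with accuracy $\alpha_\ell$, and keep
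$$J_{\ell-1}=\Big\{k\in J_\ell:\ Z_k\ge\max_{j\in J_\ell}Z_j-2\beta_\ell\Big\}.$$
Return the maximizer $\hat k$ at level 0 and its estimate $Z$.

Let $E_\ell$ be the largest estimation error at level $\ell$, and let $\underline g_\ell=\min_{J_\ell}g_k$. Every $k\in J_{\ell-1}$ satisfies
$$g_k\le\underline g_\ell+2E_\ell+2\beta_\ell.\tag{7}$$
The best member of $J_\ell$ survives when $E_\ell\le\beta_\ell$. Hence
$$\underline g_{\ell-1}\le\underline g_\ell+4E_\ell\mathbf 1\{E_\ell>\beta_\ell\}.$$
The last term has expectation at most $C\alpha_\ell^{12}/\beta_\ell^{11}=C2^{-8\ell}\epsilon$. Since $\underline g_h=0$, we get $\mathbb E\underline g_\ell\le C\epsilon$ for all $\ell$.

By (7), $\mathbb E\max_{J_\ell}g_k\le C\beta_{\ell+1}$ for $-1\le\ell<h$. This also holds for $\ell=h$, because $\beta_{h+1}\ge1$. Taking $\ell=-1$ gives $\mathbb Eg_{\hat k}\le C\epsilon$, and then $\mathbb E|Z-v^2|\le\mathbb E[g_{\hat k}+E_0]\le C\epsilon$. The expected regret is at most
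$$CvQ\sum_{\ell\ge0}\big(1/\alpha_\ell+\beta_{\ell+1}/\alpha_\ell^2\big)\le CvQ/\epsilon .$$
This verifies (4). ∎

## Appendix D: Proof of Theorem 3

Let $Q=(\lceil K/N\rceil+D^3)m^{3/2}$ and $\delta_j=\sqrt{Q/n_j}$, where $n_j=D2^j$ for $j\ge0$. Note that $\delta_0\ge1$.

Call $v_S-v_{\hat k}\ge0$ the *slip* of a Search on $S$. Each contact is independent of the past, so (G1) remains valid conditionally on all contacts. In phase $j$, a first-block Search therefore has expected slip at most $C\delta_j$. A second-block Search has expected slip at most $C\sqrt{m^{3/2}D/n_j}\le C\delta_j/D$.

Fix an agent $i$. Let $e_j$ be the expected loss of its incumbent after phase $j$, so that $e_0\le1\le\delta_0$. We bound this loss in two ways.

First, at any time in phase $j$, the loss is at most its value at the start of the phase plus the agent's own slips in that phase. These slips have expected sum at most $C\delta_j$.

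Second, let $i_0$ be an agent whose sticky set contains a best subspace. By the definition of $D$, the following event has probability at least $1/2$ and is independent of earlier phases: there is a sequence $i_0,i_1,\dots,i_D=i$ such that, for each $l$, either $i_l=i_{l-1}$ or $i_l$ contacts $i_{l-1}$ in slot $l$. Choose such a sequence as a function of the contacts. On this event, the final loss of agent $i$ is at most the first-block slip of $i_0$ plus the $D$ slips along the sequence. Given the contacts, their expected sum is at most $C\delta_j$.

Combining the two bounds gives
$$e_j\le\tfrac12e_{j-1}+C\delta_j .$$
Since $\delta_{j-1}=\sqrt2\,\delta_j$ and $\sqrt2/2<1$, induction yields $e_j\le C\delta_j$. The incumbent thus has expected loss at most $C\delta_j$ throughout phase $j$. By (G2), the fallback used in phase $j$ has expected loss at most $C(\delta_j+m/\sqrt{n_j})$; for $j=1$ this is trivial.

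Every set searched contains the incumbent. The regret of a Search is therefore at most its regret relative to $v_S$, plus its horizon times the loss of the incumbent at its start. By (G1) and (G2), phase $j$ has expected regret at most $C\sqrt{(Q+m^2)n_j}$, including the rounds spent on the fallback.

Phase 1 contributes at most $2\min\{T,6D\}\le C\sqrt{QT}$ by time $T$. Every later phase that has begun by time $T$ has $n_j\le T$. Summing the geometric series proves the regret bound. Each phase uses $D$ pulls, which gives the communication bound.

For the converse, a single agent with horizon $NT$ can simulate any $N$-agent protocol, and its regret is the sum of the agents' regrets. By Theorem 1(b), this sum has expectation at least $c\,m^{3/4}\sqrt{KNT}$ on some instance. Some agent bears at least a $1/N$ share of it. ∎
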